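# Relaxed Monotone Variational-like Inequalities and a Characterization of Semimonotone Operators in a Separable Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of generalized mixed variational-like inequalities rests on generalized relaxed α-monotonicity. We ask when this relaxation can be exchanged for exact monotonicity with a compactly frozen argument. Let $A$ be a continuous operator, bounded on bounded sets, from a separable reflexive Banach space to its dual. We characterize when, on every bounded closed convex set, $Ax=B(x,x)$ with $B$ monotone in its second argument and jointly weak×norm-to-norm continuous. This holds if and only if, on every such set, $A$ is relaxed α-monotone for some α that is weakly lower semicontinuous in its first argument and is $o(\|x-z\|)$ near each point of the diagonal. The customary radial condition on α instead characterizes Brézis pseudomonotonicity, and an example separates the two classes. We also determine when the frozen operators can be gradients of convex functions. This is possible for every such $A$ of class $(S_+)$.

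**Keywords:** variational-like inequality; generalized relaxed α-monotonicity; semimonotone operator; pseudomonotone operator; class $(S_+)$

**MSC:** 47H05; 47J20; 49J40

## 1. Introduction

In what follows, $Y$ is a separable reflexive real Banach space and $X$ denotes a nonempty bounded closed convex subset of $Y$. The operator $A:Y\to Y^*$ is norm continuous and bounded on bounded sets.

Farid and Aldosary [1] study the generalized mixed variational-like inequality problem (GMVLIP): find $x\in X$ such that
$$\mathfrak f(x,z):=\mathfrak h(z,x;x)+b(x,z)-b(x,x)\ge0,\quad\forall z\in X.\tag{1}$$
Here $\mathfrak h(z,x;w)$ is convex in $z$ and antisymmetric in $(z,x)$. The function $b$ is convex in its second argument and satisfies $b(x,z)+b(z,x)\le b(x,x)+b(z,z)$. The central hypothesis is generalized relaxed α-monotonicity, $\mathfrak h(z,x;z)-\mathfrak h(z,x;x)\ge\alpha(x,z)$, where $\alpha(\cdot,z)$ is lower semicontinuous and
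$$\lim_{t\downarrow0}t^{-1}\alpha(x,x+t(z-x))=0.\tag{2}$$

Suppose that $\mathfrak f(x,\cdot)$ has derivative $Ax$ at $x$. By convexity, (1) is then the variational inequality $\langle Ax,z-x\rangle\ge0$ for all $z\in X$. The hypotheses give $\mathfrak f(x,z)+\mathfrak f(z,x)\le-\alpha(x,z)$, and therefore
$$\langle Az-Ax,z-x\rangle\ge\alpha(x,z),\quad\forall x,z\in X.\tag{3}$$
Conversely, (3) is exactly the hypothesis for $\mathfrak h(z,x;w)=\langle Aw,z-x\rangle$. We read the semicontinuity of α in the weak topology. In the norm topology every continuous $A$ qualifies, with α equal to the left side of (3).

For frozen $w$, the function $\mathfrak h(\cdot,\cdot;w)$ is an antisymmetric saddle function, and such functions encode monotone operators [2]. Thus (1) is the diagonal of a family of monotone problems. No compactness in $w$ is assumed, and α takes its place.

In 1965, Browder [3] and Leray and Lions [4] treated elliptic problems by freezing the lower-order terms. This led to semimonotone operators $Ax=B(x,x)$, which are monotone in one variable and completely continuous in the other; see [5,6]. In 1968, Brézis [7] introduced pseudomonotonicity, an intrinsic property implied by such a representation. Its relation to Ky Fan hemicontinuity was clarified by Steck [8].

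In 2003, Fang and Huang [9] studied variational-like inequalities under relaxed monotonicity and relaxed semimonotonicity. The trifunction version used in [1] comes through Mahato and Nahak [10] and Kazmi and Ali [11]. Very recently, relaxations by a compact seminorm were examined in [12]. In the work on semimonotone operators known to us, $B$ is part of the data. We have found no criterion for its existence.

**Question:** When can the error α in (3) be removed by freezing an argument that enters compactly?

**Explanations:** The answer depends on how α vanishes at the diagonal. Replace (2) by
$$\frac{\alpha(x_n,z_n)}{\|x_n-z_n\|}\to0\quad\text{whenever }x_n\to x,\ z_n\to x\text{ in }X,\ x_n\ne z_n.\tag{4}$$
We show that (4), required on every $X$, characterizes semimonotonicity in the sense of Definition 1. Condition (2) characterizes the strictly larger pseudomonotone class.

The proof uses Fitzpatrick's convex representation of monotone operators [13] and the kernel average of Bauschke and Wang [14]. Its main additional ingredients are a penalty that converts convergence of barycenters into norm concentration, and a Yosida regularization that remains monotone when its parameter varies.

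Section 2 contains the definitions and four lemmas. Section 3 proves the characterizations, Section 4 separates the resulting classes, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** *The operator $A$ is **semimonotone on $X$** if there is $B:X\times X\to Y^*$ such that*

(B1) *$B(w,w)=Aw$;*

(B2) *$\langle B(w,z)-B(w,z'),z-z'\rangle\ge0$;*

(B3) *$w_n\rightharpoonup w$ and $z_n\to z$ imply $B(w_n,z_n)\to B(w,z)$ in norm.*

*It is semimonotone **with convex potentials** if, in addition, some $b:X\times X\to\mathbb R$ satisfies $b(w,z')\ge b(w,z)+\langle B(w,z),z'-z\rangle$ for all $w,z,z'\in X$.*

The continuity requirement varies in the literature. Condition (B3) implies the common version, in which $B(\cdot,z)$ is completely continuous for each $z$ and $B(w,\cdot)$ is hemicontinuous. It does not require uniformity in $z$.

**Definition 2.** *Consider all sequences with*
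$$x_n\rightharpoonup x,\qquad\limsup_n\langle Ax_n,x_n-x\rangle\le0.\tag{5}$$
*The operator $A$ is **pseudomonotone** if (5) implies $Ax_n\rightharpoonup Ax$ and $\langle Ax_n,x_n-x\rangle\to0$. It is of **class $(S_+)$** if (5) implies $x_n\to x$.*

For bounded operators on $Y$, this form of pseudomonotonicity is equivalent to that of [7].

These notions, and conditions (2)–(4), do not depend on the choice of equivalent norm. We therefore assume that $Y$ and $Y^*$ are locally uniformly convex [15, Chapter 32]. Then the duality mapping $J$ is a homeomorphism, and weak convergence together with convergence of norms implies norm convergence.

Choose $(g_m)$ dense in the unit sphere of $Y^*$ and put
$$Kh=\sum_m2^{-m}\langle g_m,h\rangle g_m,\qquad |h|^2=\langle Kh,h\rangle.$$
The operator $K$ is compact, and the Hilbertian norm $|\cdot|$ induces the weak topology on bounded sets.

On $Z=Y\times Y^*$, for $a=(u,\xi)$ and $a'=(u',\xi')$, write
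$$\|a\|^2=\|u\|^2+\|\xi\|^2,\qquad[a,a']=\langle\xi,u'\rangle+\langle\xi',u\rangle,\qquad q(a)=\langle\xi,u\rangle.$$
The form $[\cdot,\cdot]$ identifies $Z$ isometrically with its dual. Conjugates on $Z$ are taken with respect to this form.

Let $\Sigma_X$ be the weak closure of $\{(y,Ay,\langle Ay,y\rangle):y\in X\}$ in $Z\times\mathbb R$. It is weakly compact and metrizable. We write its points as $\sigma=(p,s)=(y,\chi,s)$ and define their *defect* by
$$c(\sigma)=s-\langle\chi,y\rangle.$$
If $(x_n,Ax_n,\langle Ax_n,x_n\rangle)\rightharpoonup\sigma$, then $\langle Ax_n,x_n-y\rangle\to c(\sigma)$. Hence $A$ is pseudomonotone if and only if, for every $X$,
$$c\ge0\text{ on }\Sigma_X,\quad\text{and}\quad c(\sigma)=0\text{ implies }\chi=Ay.\tag{6}$$

**Lemma 1** ([14])**.** *If $P:Z\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, then*
$$H(a)=\min_{d\in Z}\left\{\tfrac12P(a+d)+\tfrac12P^*(a-d)+\tfrac12\|d\|^2\right\}\tag{7}$$
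*satisfies $H^*=H$.*

**Proof.** The conjugate of $(a,d)\mapsto\frac12P(a+d)+\frac12P^*(a-d)$ is $(a,d)\mapsto\frac12P^*(a+d)+\frac12P(a-d)$. Since $\frac12\|d\|^2$ is continuous, the conjugate of the sum is the exact infimal convolution of the conjugates. Its value at $(a,0)$ is both $H^*(a)$ and the right side of (7). □

The next argument follows Simons and Zălinescu [16].

**Lemma 2.** *Let $H^*=H$. Then $H\ge q$, and $M=\{H=q\}$ is monotone. For $z\in Y$ and $\lambda>0$, put*
$$G(u,\xi)=\frac{\|z-u\|^2}{2\lambda}+\frac\lambda2\|\xi\|^2-\langle\xi,z\rangle.$$
*Then $H+G\ge0$, with equality at exactly one point $(u,\xi)$, called the resolvent point. It belongs to $M$ and satisfies $z-u=\lambda J^{-1}\xi$.*

**Proof.** The first two assertions follow from $[a,a']\le H(a)+H(a')$. Also $G\ge-q$, with equality exactly when $z-u=\lambda J^{-1}\xi$. Direct calculation gives $G^*(-a)=G(a)$. Fenchel duality now yields $\inf(H+G)=-\min(H+G)$, so the minimum is zero. The minimizer is unique because $G$ is strictly convex. □

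The following lemma was suggested by the gauge description of Baire class one functions in [17].

**Lemma 3.** *Let $\Omega\subset Z$, and let $e:\Omega\times[0,\infty)\to[0,\infty)$ be bounded. Suppose that $e(p_n,t_n)\to0$ whenever $p_n\to p\in\Omega$ in norm and $t_n\to0$. Then there is a bounded $\kappa\ge e$ that is jointly lower semicontinuous for the weak topology of Ω, is continuous in $t$, and satisfies $\kappa(p,0)=0$.*

**Proof.** We may assume $e\le1$. Fix $m\ge1$. By the Lindelöf property, there are closed balls $U_{m,i}$ covering Ω and integers $N_{m,i}\ge i$ such that
$$e(p,t)\le2^{-m}\quad\text{for }p\in U_{m,i}\cap\Omega,\ t\le1/N_{m,i}.$$
Put $N_m(p)=\min\{N_{m,i}:p\in U_{m,i}\}$. Its sublevel sets are traces on Ω of finite unions of closed balls, so it is weakly lower semicontinuous. Define
$$\kappa(p,t)=\sum_{m\ge1}2^{1-m}\min\{1,tN_m(p)\}.$$
If $2^{-m}<e(p,t)\le2^{1-m}$, then $tN_m(p)>1$, and hence $\kappa(p,t)\ge e(p,t)$. The other properties follow from uniform convergence of the series. □

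**Lemma 4.** *For $w\in X$, let $H_w=H_w^*$ and $M_w=\{H_w=q\}$. Assume the following.*

(i) *The map $(w,a)\mapsto H_w(a)$ is weakly sequentially lower semicontinuous.*

(ii) *For some $L$, all resolvent points with $w,z\in X$ and $\lambda>0$ satisfy $\|\xi\|\le L$.*

(iii) *If $w_n\rightharpoonup x$, $(u_n,\xi_n)\in M_{w_n}$, $u_n\to x$ and $\|\xi_n\|\le L$, then $\xi_n\to Ax$.*

*For $z\ne w$, let $(u,\xi)$ be the resolvent point of $H_w$ at $z$ with $\lambda=|z-w|^2$, and set*
$$B(w,z)=\xi+(L^2-\|\xi\|^2)K(z-w),\qquad B(w,w)=Aw.\tag{8}$$
*Then $B$ satisfies* (B1)–(B3).

**Proof.** Let $w_n\rightharpoonup w$ and $z_n\to z$.

*Case 1: $z\ne w$.* Then $\lambda_n\to\lambda>0$. The resolvent points are bounded, so along a subsequence $(u_n,\xi_n)\rightharpoonup(u,\xi)$. We have
$$H_{w_n}(u_n,\xi_n)+\frac{\|z_n-u_n\|^2}{2\lambda_n}+\frac{\lambda_n}2\|\xi_n\|^2-\langle\xi_n,z_n\rangle=0.$$
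The lower limit of each term is at least its value at the limit point. These four values have nonnegative sum by Lemma 2. So that sum is zero and each term converges to its value. Thus $(u,\xi)$ is the resolvent point for $(w,z)$, and $\|\xi_n\|\to\|\xi\|$. It follows that the whole sequence $\xi_n$ converges in norm to ξ, which gives (B3).

*Case 2: $z=w$.* Indices with $z_n=w_n$ are handled by the continuity of $A$. For the others, $\|z_n-u_n\|\le L\lambda_n\to0$, so $\xi_n\to Aw$ by (iii). Since $K(z_n-w_n)\to0$, (B3) follows.

To prove (B2), take $z,z'\ne w$. Monotonicity of $M_w$ gives
$$\langle\xi-\xi',z-z'\rangle\ge\langle\xi-\xi',\lambda J^{-1}\xi-\lambda'J^{-1}\xi'\rangle\ge\tfrac12(\lambda-\lambda')(\|\xi\|^2-\|\xi'\|^2).$$
Put $m=L^2-\|\xi\|^2\ge0$ and $m'=L^2-\|\xi'\|^2\ge0$. Convexity of $|\cdot-w|^2$ gives
$$\langle mK(z-w)-m'K(z'-w),z-z'\rangle\ge\tfrac12(\lambda-\lambda')(m-m').$$
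The two lower bounds cancel on addition. The remaining case $z'=w$ follows by continuity. □

## 3. Main Result

**Theorem 1.** *Let $Y$ be separable and reflexive, and let $A:Y\to Y^*$ be continuous and bounded on bounded sets. The following statements, each required for every nonempty bounded closed convex $X\subset Y$, are equivalent.*

(a) *$A$ is semimonotone on $X$.*

(b) *There is $\alpha:X\times X\to\mathbb R$, weakly lower semicontinuous in its first argument, that satisfies (3) and (4).*

(c) *The defect is nonnegative on $\Sigma_X$. Moreover, if $\sigma_n=(y_n,\chi_n,s_n)\in\Sigma_X$, $y_n\to x$ in norm and $c(\sigma_n)\to0$, then $\chi_n\to Ax$ in norm.*

**Proof.** *(a) implies (b).* Set $\alpha(x,z)=\langle Az-B(x,z),z-x\rangle$. Then (B1) and (B2) give (3). Condition (B3) gives (4) and the weak continuity of $\alpha(\cdot,z)$.

*(b) implies (c).* Take α on the larger set $X'=\{z:\operatorname{dist}(z,X)\le1\}$. Passing to weak limits in the variable $x$ of (3) gives
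$$\langle\chi-Az,z-y\rangle\le c(\sigma)-\alpha(y,z),\qquad\sigma\in\Sigma_X,\ z\in X'.\tag{9}$$
Letting $z\to y$, we obtain $c(\sigma)\ge0$.

For $\sigma_n$ as in (c), choose unit vectors $h_n$ with $\langle\chi_n-Ax,h_n\rangle=\|\chi_n-Ax\|$. Put $t_n=\sqrt{c(\sigma_n)}+1/n$ and $z_n=y_n+t_nh_n$. For large $n$, (9) yields
$$\|\chi_n-Ax\|\le\|Az_n-Ax\|+\sqrt{c(\sigma_n)}+|\alpha(y_n,z_n)|/t_n\to0.$$

*(c) implies (a).* Fix $X$ and write $\Sigma=\Sigma_X$. Constant sequences in (c) show that (6) holds. We construct a family satisfying Lemma 4.

**Step 1. The penalty.** Choose $(v_i)$ dense in $X$. For $p=(y,\chi)$ in the projection Ω of Σ to $Z$, let $e(p,t)$ be the supremum of
$$|x-y|+|\langle\chi,x-y\rangle|+\langle Ax,y-x\rangle^++\sum_i2^{-i}|\langle J(y-v_i),x-y\rangle|$$
over all $x\in X$ with $|x-y|\le3t$. This function is bounded.

Suppose that $p_n\to p$ in norm, $t_n\to0$ and $|x_n-y_n|\le3t_n$. Then $x_n\rightharpoonup y$, so the first two terms tend to zero. The third tends to zero because $c\ge0$, and the fourth because $J$ is continuous. Thus Lemma 3 applies.

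Put $\pi(p,w)=\kappa(p,|y-w|)$. This function is bounded, nonnegative and jointly weakly lower semicontinuous. It is weakly continuous in $w$ and vanishes when $y=w$. Moreover,
$$\pi(p,w)\ge|w-y|+|\langle\chi,w-y\rangle|+\langle Aw,y-w\rangle^+,\tag{10}$$
$$|\langle J(y-v_i),y'-y\rangle|\le2^i\pi(p,w)\quad\text{if }y'\in X,\ |y'-y|\le3|y-w|.\tag{11}$$

**Step 2. The family $H_w$.** With μ ranging over Borel probability measures on Σ, define
$$P_w(a)=\min\left\{\int\big(s+\pi(p,w)\big)\,d\mu:\ \int p\,d\mu=a\right\},\tag{12}$$
where $\min\emptyset=\infty$. The weak and norm Borel sets coincide by separability.

The probability measures on Σ form a compact metrizable set, on which the barycenter is weakly continuous. The first integral in (12) is jointly lower semicontinuous in $(\mu,w)$, by the portmanteau theorem for $\mu\otimes\delta_w$. Hence the minimum is attained when finite, and $P_w(a)$ is jointly weakly sequentially lower semicontinuous. Each $P_w$ is proper and convex. Its conjugate is
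$$P_w^*(a)=\sup_{(p,s)\in\Sigma}\{[p,a]-s-\pi(p,w)\}.$$
This is a supremum of weakly continuous functions of $(w,a)$, so it is also jointly weakly lower semicontinuous.

Define $H_w$ from $P_w$ by (7). Choose $R$ and $C$ so that $\|p\|\le R$ and $|s|+\pi\le C$ on $\Sigma\times X$. An optimal $d$ in (7) satisfies $\|a+d\|\le R$. Passing to weak limits of optimal $d$ therefore proves condition (i) of Lemma 4.

Using $P_w\ge-C$ and $P_w^*(a)\ge-R\|a\|-C$, we also obtain
$$H_w(a)\ge\tfrac12\|a\|^2-2R\|a\|-C-\tfrac12R^2.$$
At a resolvent point, $H_w(a)=-G(a)\le\|z\|\|a\|$. Since $X$ is bounded, (ii) follows.

**Step 3. Weak concentration.** To prove (iii), let $w_n\rightharpoonup x$, and let $a_n=(u_n,\xi_n)\in M_{w_n}$ be bounded with $u_n\to x$. Set
$$p_0=(x,Ax),\qquad\sigma_0=(p_0,q(p_0)),\qquad\ell(a)=[a,p_0]-q(p_0).$$
Then $q(a)-\ell(a)=q(a-p_0)$. By (10), every $\sigma\in\Sigma$ satisfies
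$$s+\pi(p,x)-\ell(p)=c(\sigma)+\langle\chi-Ax,y-x\rangle+\pi(p,x)\ge c(\sigma)+|y-x|.\tag{13}$$
Thus $P_x\ge\ell$. Also $P_x^*\ge\ell$, by taking $\sigma_0$ in the supremum.

Let $d_n$ be optimal for $H_{w_n}(a_n)$. This sequence is bounded, and
$$\tfrac12(P_{w_n}-\ell)(a_n+d_n)+\tfrac12(P_{w_n}^*-\ell)(a_n-d_n)+\tfrac12\|d_n\|^2=\langle\xi_n-Ax,u_n-x\rangle\to0.$$
By joint weak lower semicontinuity, the first two terms have nonnegative lower limits. Hence all three terms tend to zero. In particular, $d_n\to0$.

Let $\mu_n$ attain $P_{w_n}(a_n+d_n)$ in (12). Then
$$\int\big(s+\pi(p,w_n)-\ell(p)\big)\,d\mu_n\to0.$$
By lower semicontinuity and (13), every cluster point of $(\mu_n)$ is concentrated where $y=x$ and $c=0$. By (6), this means $\mu_n\to\delta_{\sigma_0}$.

The function $s-\ell(p)$ is weakly continuous and vanishes at $\sigma_0$, and the barycenter of $\mu_n$ is $a_n+d_n$. Consequently,
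$$\int\pi(p,w_n)\,d\mu_n\to0,\qquad\left\|\int(y-x)\,d\mu_n\right\|\to0.\tag{14}$$

**Step 4. Norm concentration.** We claim that
$$\int\|y-x\|\,d\mu_n\to0.\tag{15}$$
Otherwise, along a subsequence, the laws of $\|y-x\|$ converge to a probability measure $\nu\ne\delta_0$. Choose $r>0$ small, with
$$\nu(\{r\})=0,\qquad\nu((r,\infty))>\nu((0,r)).\tag{16}$$
By (14), there are $\varepsilon_n\to0$ with $\mu_n\{\pi(p,w_n)>\varepsilon_n\}\to0$. Put
$$T_n=\{\sigma\in\Sigma:\pi(p,w_n)\le\varepsilon_n,\ \|y-x\|>r\}.$$
Then $\mu_n(T_n)\to\nu((r,\infty))>0$.

Choose a point of $T_n$ whose first coordinate $\bar y_n$ satisfies $|\bar y_n-w_n|\ge\frac12\sup_{T_n}|y-w_n|$. Throughout $T_n$ we then have $|y-\bar y_n|\le3|\bar y_n-w_n|$.

Fix $0<\eta<r/2$ and an index $i$ with $\|v_i-x\|\le\eta$. Define the unit functionals $j_n=J(\bar y_n-v_i)/\|\bar y_n-v_i\|$. Applying (11) at the chosen point, we find that on $T_n$
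$$\langle j_n,y-x\rangle=\langle j_n,y-\bar y_n\rangle+\|\bar y_n-v_i\|+\langle j_n,v_i-x\rangle\ge r-2\eta-\frac{2^i\varepsilon_n}{r-\eta}.$$
Where $\|y-x\|\le r$, we use $\langle j_n,y-x\rangle\ge-\|y-x\|$. The remaining set has measure tending to zero. Integration and (14) give
$$0\ge(r-2\eta)\,\nu((r,\infty))-r\,\nu((0,r)).$$
Letting $\eta\to0$ contradicts (16). This proves (15).

**Step 5. Conclusion.** Write $c(\sigma)=(s-\langle\chi,x\rangle)-\langle\chi,y-x\rangle$. Since $\mu_n\to\delta_{\sigma_0}$ and (15) holds, $\int c\,d\mu_n\to0$.

By (c), for each $\varepsilon>0$ there is $\delta>0$ such that $\|y-x\|+c(\sigma)<\delta$ implies $\|\chi-Ax\|<\varepsilon$. Markov's inequality and the boundedness of χ now give $\int\|\chi-Ax\|\,d\mu_n\to0$.

The second coordinate of $a_n+d_n$ is $\int\chi\,d\mu_n$, and $d_n\to0$. Therefore $\xi_n\to Ax$. This is (iii), and Lemma 4 completes the proof. □

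We next determine when the entire operator can be placed in a mixed term $b$ as in (1). Skew-symmetry of $b$ is not required here.

**Theorem 2.** *Under the assumptions of Theorem 1, $A$ is semimonotone with convex potentials on every $X$ if and only if (5) implies $Ax_n\to Ax$ in norm.*

**Proof.** *Necessity.* Given (5), choose a ball $X$ containing all $x_n$ and a neighborhood of $x$. By (B1)–(B3),
$$0\le\theta_n:=\langle Ax_n-B(x_n,x),x_n-x\rangle\to0.$$
Choose unit vectors $h_n$ norming $Ax_n-Ax$. Put $t_n=\sqrt{\theta_n}+1/n$ and $z_n=x+t_nh_n$. Adding the subgradient inequalities for $b(x_n,\cdot)$ around the cycle $x,x_n,z_n$ gives
$$t_n\langle Ax_n-B(x_n,z_n),h_n\rangle\le\theta_n.$$
Hence $\|Ax_n-Ax\|\le\sqrt{\theta_n}+\|B(x_n,z_n)-Ax\|\to0$.

*Sufficiency.* The hypothesis implies (6), so the penalty π of Step 1 is available. Set $L=\sup_X\|Ax\|$ and
$$f_w(u)=\sup_{\sigma\in\Sigma}\{\langle\chi,u\rangle-s-\pi(p,w)\}.$$
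As in Step 2, its conjugate on $Y^*$ is
$$f_w^*(\xi)=\min\left\{\int(s+\pi(p,w))\,d\mu:\int\chi\,d\mu=\xi\right\},$$
and both functions are jointly weakly sequentially lower semicontinuous. Thus $H_w(u,\xi)=f_w(u)+f_w^*(\xi)$ is self-conjugate and satisfies (i) and (ii) of Lemma 4.

Take a sequence as in (iii), and let $\mu_n$ attain $f_{w_n}^*(\xi_n)$. We have $f_{w_n}(u_n)+f_{w_n}^*(\xi_n)=\langle\xi_n,u_n\rangle$ and $\liminf f_{w_n}(u_n)\ge f_x(x)\ge0$. Hence
$$\limsup_n\int\big(s+\pi(p,w_n)-\langle\chi,x\rangle\big)\,d\mu_n\le0.$$
By (10), the integrand at $w=x$ is at least $c(\sigma)+|y-x|$. As in Step 3, $\mu_n\to\delta_{\sigma_0}$.

Given $\varepsilon>0$, the hypothesis provides a weakly open neighborhood $U\subset\Sigma$ of $\sigma_0$ in which all points $(y,Ay,\langle Ay,y\rangle)$ satisfy $\|Ay-Ax\|\le\varepsilon$. These points are weakly dense in $U$, so $\|\chi-Ax\|\le\varepsilon$ throughout $U$. Therefore $\xi_n=\int\chi\,d\mu_n\to Ax$, and Lemma 4 applies.

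Finally, put
$$b(w,z)=\max_{\|\xi\|\le L}\left\{\langle\xi,z\rangle-f_w^*(\xi)+\tfrac12|z-w|^2(L^2-\|\xi\|^2)\right\}.$$
Each finite expression in braces is convex in $z$, and these expressions are uniformly Lipschitz on $X$. For $z\ne w$, the resolvent value ξ is a maximizer, because $z-\lambda J^{-1}\xi=u\in\partial f_w^*(\xi)$. The gradient in $z$ of the corresponding expression is (8). So $B(w,z)$ is a subgradient of $b(w,\cdot)$ at $z$. The case $z=w$ follows by continuity. □

For comparison, we identify the class defined by the radial condition of [1].

**Proposition 1.** *Under the assumptions of Theorem 1, $A$ is pseudomonotone if and only if, on every $X$, conditions (2) and (3) hold for some α that is weakly lower semicontinuous in its first argument.*

**Proof.** Suppose that such α exist. In (9), take $z=y+th$ with $\|h\|\le1$ and let $t\downarrow0$. This gives $c(\sigma)\ge0$. If $c(\sigma)=0$, dividing by $t$ first gives $\langle\chi-Ay,h\rangle\le0$ for all such $h$. Thus (6) holds.

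Conversely, assume (6) and define
$$\Psi(x,z)=\max\{\langle\chi,z\rangle-s:(x,\chi,s)\in\Sigma_X\},\qquad\alpha(x,z)=\langle Az,z-x\rangle-\Psi(x,z).$$
Then (3) holds, and compactness of $\Sigma_X$ makes $\Psi(\cdot,z)$ weakly upper semicontinuous. Let $h=z-x$, and let $\sigma_t$ attain $\Psi(x,x+th)$. We have
$$t\langle Ax,h\rangle\le\Psi(x,x+th)=t\langle\chi_t,h\rangle-c(\sigma_t)\le t\langle\chi_t,h\rangle.$$
Hence $c(\sigma_t)\to0$. The defect is weakly continuous on the fiber $y=x$, so (6) gives $\chi_t\rightharpoonup Ax$. Consequently $\Psi(x,x+th)/t\to\langle Ax,h\rangle$, which proves (2). □

**Corollary 1.** *Under the assumptions of Theorem 1, $A$ is semimonotone on every $X$ in each of the following cases.*

(i) *$A$ is of class $(S_+)$. In this case convex potentials exist.*

(ii) *$A$ is pseudomonotone and weakly sequentially continuous.*

(iii) *On every $X$, (3) holds with $\alpha(x,z)=-\gamma(\|Q(x-z)\|)$, where $Q$ is a compact linear operator and γ is continuous with $\gamma(t)=o(t)$ as $t\downarrow0$.*

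**Proof.** Part (i) follows from Theorem 2 and continuity. In (ii), $\chi=Ay$ on $\Sigma_X$, so Theorem 1(c) holds. In (iii), Theorem 1(b) holds. □

**Corollary 2.** *Let $Y$ be separable, uniformly convex and uniformly smooth. Let $A$ be continuous, bounded on bounded sets, and relaxed α-monotone as in Proposition 1. Then, for every $\tau>0$, the operator $A+\tau^{-1}J$ of the auxiliary problem in [1] is semimonotone with convex potentials on every $X$.*

**Proof.** Let (5) hold for $A+\tau^{-1}J$. By (6), $\liminf\langle Ax_n,x_n-x\rangle\ge0$, so $\limsup\langle Jx_n,x_n-x\rangle\le0$. Thus $\limsup\|x_n\|\le\|x\|$, and $x_n\to x$. Now apply Corollary 1(i). □

## 4. Examples

**Example 1** (the radial condition is insufficient). Let $Y$ be the Hilbert sum of countably many copies of $\mathbb R\oplus\ell_2$. For $x=(r_k,v_k)_{k\ge1}$, define
$$(Ax)_k=\big(\|v_k\|^2,\ m_k(r_k)v_k\big),\qquad m_k(r)=\frac1{2k}+\left|r+\frac1k\right|.$$
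This operator is Lipschitz on bounded sets, and $A0=0$.

First, we show that $A$ is pseudomonotone. Let $x^n\rightharpoonup x$, with $\|x^n\|,\|Ax^n\|\le R$. For fixed $k$, the $k$th block contributes $m_k(r_k)\|v_k^n-v_k\|^2+o(1)$ to $\langle Ax^n,x^n-x\rangle$. Since $r+m_k(r)\ge-1/k$, the blocks $k>N$ contribute at least $-\varepsilon_N$, where
$$\varepsilon_N=R^2/N+R\,\|(r_k,v_k)_{k>N}\|\to0.$$
Hence $\liminf\langle Ax^n,x^n-x\rangle\ge0$. If (5) holds, then $v_k^n\to v_k$ for every $k$, because $m_k>0$. It follows that $Ax^n\rightharpoonup Ax$. By Proposition 1, $A$ satisfies (2) and (3) on every $X$, with $\alpha(\cdot,z)$ weakly lower semicontinuous.

Next, suppose that on the ball of radius 2 some $B$ satisfies (B1) and (B2), and that $B(\cdot,0)$ is weak-to-norm continuous. Let $w^{k,n}$ have $k$th block $(-1/k,e_n)$ and all other blocks zero. As $n\to\infty$, it converges weakly to a vector $w^k$ of norm $1/k$. Monotonicity gives
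$$\langle B(w^{k,n},0),w^{k,n}\rangle\le\langle Aw^{k,n},w^{k,n}\rangle=-\frac1{2k}.$$
Letting $n\to\infty$, we obtain $\|B(w^k,0)\|\ge1/2$. This contradicts $B(w^k,0)\to B(0,0)=0$.

Thus $A$ is not semimonotone on this ball, even under the weaker requirement of separate continuity. By Corollary 2, $A+\varepsilon I$ is semimonotone there for every $\varepsilon>0$.

**Example 2** (potentials need not exist). Regard complex $\ell_2$ as a real Hilbert space and put $(Ax)_k=i|x_k|^2x_k$, where $|x_k|$ is the modulus. The formula $B(w,z)_k=i|w_k|^2z_k$ satisfies (B1) and (B2). It satisfies (B3) by dominated convergence. However, $e_n\rightharpoonup0$, $\langle Ae_n,e_n\rangle=0$ and $\|Ae_n\|=1$. By the necessity argument of Theorem 2, no representation on the unit ball has convex potentials.

## 5. Conclusions

For continuous operators that are bounded on bounded sets of a separable reflexive space, relaxed α-monotonicity with weakly lower semicontinuous α describes two classical classes. The radial condition (2) gives the pseudomonotone operators. Condition (4) gives exactly those that, on each bounded closed convex set, are diagonals of monotone families satisfying (B3). The second class is strictly smaller, but it contains all such operators of class $(S_+)$.

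Our representations depend on the bounded set. We have not characterized representability on all of $Y$, in nonseparable spaces, or under separate continuity alone.
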